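# Technical Report: On the Number of Samples Needed to Identify a Sparse Channel with a Random Binary Probe

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling the response of a channel to a known probe produces a compressive Toeplitz matrix. We ask how many noiseless samples determine a real channel with $S$ nonzero taps among $N$ possible delays, when the probe consists of independent random signs. The sampling times may be contiguous or not, provided that they are fixed in advance and each sample involves all taps. For $2\le S\le N/2$, we show that order $S\log N/\log S$ samples determine every such channel with high probability, and that no sign matrix achieves a smaller order. In particular, $O(S)$ samples suffice when $N$ is polynomial in $S$.

When $N\ge S^A$ for a large absolute constant $A$ and $S\to\infty$, we find the sharp thresholds. They are $4S\log(N/S)/\log S$ for all channels at once and half of this for an arbitrary fixed channel, for every sampling pattern. The second threshold is optimal among all sign matrices. These results concern uniqueness, and we give no efficient decoder. The proof writes the Toeplitz matrix in repeated block diagonal form and counts, one binary digit at a time, the signals for which anti-concentration can fail.

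## I. Introduction

A receiver must learn a multipath channel before it can undo it, and it usually does so from the response to a known probe. Let $\mathcal D\subset\mathbb Z$ be a set of $N$ possible delays, let $a\in\mathbb R^{\mathcal D}$ be the impulse response, and let $\Omega\subset\mathbb Z$ be a set of $J$ sampling times. The receiver observes

$$y=\Phi a,\qquad \Phi=(\phi_{i-n})_{i\in\Omega,\ n\in\mathcal D}.\tag{1}$$

For $\mathcal D=\{0,\dots,N-1\}$, this is the compressive Toeplitz structure studied by Yap and Rozell [1]. As in their report, the probe is long enough to supply every entry of (1), and $\Omega$ is arbitrary but does not depend on the probe. Here the symbols $\phi_m$ are independent uniform signs.

The question behind this model is how small $J$ can be when $a$ is $S$-sparse. For a Gaussian probe, $2S$ noiseless samples determine $a$, because every minor of $\Phi$ is a nonzero polynomial in the symbols. That argument fails for a binary probe. Moreover, contiguous sampling leaves only $N+J-1$ random bits to control all $\binom N{2S}$ sets of $2S$ columns.

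Most earlier work proceeds through the Restricted Isometry Property (RIP). Bounds of order $S^2\log N$ appear in [1, 2]. They were improved to $(S\log N)^{3/2}$ in [3] and to $S\log^2S\log^2N$ in [4]. For circular convolution with random sampling times and $S\lesssim\sqrt{N/\log N}$, the authors of [5] obtained robust $\ell_1$ recovery from order $S\log(eN/S)$ samples. Uniform $\ell_1$ recovery cannot use fewer [6]. For uniqueness alone, the same order follows for every $\Omega$ by reducing modulo 2, since binary Toeplitz matrices are universal hash functions [7]. We know of no better bound for (1).

Unstructured binary matrices do better. The counting argument of Erdős and Rényi for coin weighing [8] gives a lower bound of order

$$\Lambda:=\frac{S\log(N/S)}{\log S}.$$

Bshouty and Mazzawi [9] showed that binary matrices with $O(S+\Lambda)$ rows can separate all $S$-sparse vectors. Ferber, Sah, Sawhney and Zhu [10] found the sharp threshold for matrices with independent signs when $S$ is proportional to $J$. In our notation it is $4\Lambda$ when $N$ is a power of $S$ with exponent above $3/2$. For a single 0/1 signal, unstructured random designs attain $2\Lambda$ [11].

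This report proves that the Toeplitz structure costs nothing in these bounds. First, $O(S+\Lambda)=O(S\log N/\log S)$ samples suffice for all $2\le S\le N/2$. This improves on $S\log(eN/S)$ by a factor of order $\min\{\log S,\log(eN/S)\}$. Second, for $N\ge S^A$ and $S\to\infty$, the thresholds are exactly $4\Lambda$ and $2\Lambda$, whatever the sampling pattern. The results also allow arbitrary corruption of any fixed fraction of the samples below one quarter, at a cost stated in Section III.

The main new tool is a counting lemma for sparse vectors whose shifts have deficient rank modulo a power of 2. Its proof adapts the majority voting that Feng and Rao [12] introduced to decode algebraic-geometric codes. Counting the vectors that have poor anti-concentration is an established strategy for matrices with independent entries [10, 13].

Logarithms are natural unless marked, and $\|x\|_0$ is the number of nonzero entries of $x$. Throughout, $\gamma\in[0,1/2)$ is fixed and $c_\gamma:=2(1/2-\gamma)^2$.

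## II. Anti-Concentration for Repeated Block Diagonal Matrices

A repeated block diagonal matrix with one row per block applies the same vector $b$ to each of $J$ signal blocks. If these blocks are the rows of a matrix $X$, the output is $Xb$. In [1], concentration of the output is controlled by the singular values of $X$. We need anti-concentration, which we control through the Smith normal form.

For an integer matrix $Y$ and $j\ge0$, let $r_j(Y)$ be the number of its invariant factors that are not divisible by $2^j$. Equivalently, $r_j(Y)$ is the least number of generators of the row span of $Y$ modulo $2^j$. It therefore depends only on $Y\bmod 2^j$, and deleting a row lowers it by at most one. We write $Y_U$ for the restriction of $Y$ to a set $U$ of columns.

Call an integer matrix $X$ with $J$ rows **$j$-rich** if it has $4^j$ disjoint sets of columns $U$, each satisfying

$$r_j(X_U)\ge(1-1/j)J.$$

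Let $b$ have independent uniform entries in $\{0,1\}$. Let $\mathcal E_k(X)$ be the event that all but at most $\gamma J$ entries of $Xb$ are congruent to one another modulo $2^k$.

**Lemma II.1.** *(a) If the rows of $X$ are independent modulo 2, then $\mathbb P\{\mathcal E_1(X)\}\le2e^{-c_\gamma J}$.*

*(b) If $j\ge2$, $4^j\le J$ and $X$ is $j$-rich, then*

$$\mathbb P\{\mathcal E_{2j}(X)\}\le2^{4J-j(1-\gamma)J}.\tag{2}$$

*Proof:* See Appendix A.

Part (b) is a modular form of an inequality of Halász [14]. The use of Hölder's inequality across disjoint column sets also appears in [15].

## III. Identifiability for Toeplitz Matrices

Following [1], we exchange the roles of probe and signal. Extend $x\in\mathbb Z^{\mathcal D}$ by zero, and put

$$\mathcal U=\mathcal D-\Omega,\qquad X(x)=(x_{i+u})_{i\in\Omega,\ u\in\mathcal U}.$$

Writing $\phi_{-u}=1-2b_u$ gives

$$\Phi x=\Big(\sum_nx_n\Big)\mathbf 1-2X(x)b.\tag{3}$$

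Thus $\|\Phi x\|_0\le\gamma J$ implies $\mathcal E_k(X(x))$ for every $k$. This event depends on $x$ only through $x\bmod2^k$. If $x$ has an odd entry, the rows of $X(x)$ have their last odd entries in different columns, so Lemma II.1(a) applies.

There are about $(N/s)^s$ supports of size $s$. The next lemma shows that far fewer vectors escape the stronger bound (2).

**Lemma III.1.** *Let $j\ge32$, $N\ge2$, $1\le s\le J$ and $j^34^j\log N\le J$. Let $\mathcal C_j$ be the set of $s$-sparse $x\in\{0,\dots,2^j-1\}^{\mathcal D}$ for which $X(x)$ is not $j$-rich. Then, for an absolute constant $C_1$,*

$$\log|\mathcal C_j|\le C_1\Big(js+s\log\frac{eJ}s+\frac Jj\Big).\tag{4}$$

*Proof:* See Appendix B.

The right side of (4) does not involve $N$. A vector that first fails to be rich at level $j$ is still rich at level $\lfloor j/2\rfloor$. Its probability bound is then $e^{-cjJ}$, which outweighs (4) once $j$ and $J/s$ are large constants. This leads to the following estimate.

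**Lemma III.2.** *There are $L,S_0$ depending only on $\gamma$, and an absolute constant $C_2$, with the following property. Let $S_0\le S\le N$ and $J\ge\max\{LS,\ S\log N/\log S\}$. Let $\mathcal T$ be a family of subsets of $\mathcal D$ of size at most $2S$. The probability that some nonzero real $x$ supported in a member of $\mathcal T$ has $\|\Phi x\|_0\le\gamma J$ is at most*

$$e^{-c_\gamma J/4}+|\mathcal T|\,S^{2S}\,(C_2\log^2S)^J\,S^{-(1-\gamma)J/2}.\tag{5}$$

*Proof:* See Appendix C.

Say that $\Phi$ **separates** $a$ and $a'$ if $\|\Phi a-\Phi a'\|_0>\gamma J$. For $\gamma=0$, this means that the two outputs differ. In general, a channel separated from all its competitors is determined by its output even after $\gamma J/2$ samples are changed arbitrarily. The theorems below hold for all choices of $\Omega$ and $\mathcal D$, with constants independent of those choices.

**Theorem III.1 (Optimal order).** *There are $C,c>0$ depending only on $\gamma$ such that, if $2\le S\le N/2$ and*

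$$J\ge C\,\frac{S\log N}{\log S},$$

*then with probability at least $1-e^{-cJ}$, $\Phi$ separates every two distinct real $S$-sparse channels. Conversely, every $J\times N$ sign matrix that is injective on $S$-sparse vectors has $J\ge\frac25S\log N/\log S$.*

*Proof:* See Appendix C.

**Theorem III.2 (Sharp bounds).** *There are $A,c>0$ depending only on $\gamma$ such that the following holds for every $\epsilon>0$, all $S\ge S_1(\epsilon,\gamma)$ and all $N\ge S^A$.*

*(a) If $(1-\gamma)J\ge(4+\epsilon)\Lambda$, then with probability at least $1-e^{-cJ}$, $\Phi$ separates every two distinct real $S$-sparse channels.*

*(b) Fix a real $S$-sparse channel $a$. If $(1-\gamma)J\ge(2+\epsilon)\Lambda$, then with probability at least $1-e^{-cJ}$, $\Phi$ separates $a$ from every other real $S$-sparse channel.*

*Proof:* See Appendix D.

**Theorem III.3 (Converses).** *Fix $\epsilon\in(0,1)$, and let $S\to\infty$ with $N\ge S^{40}$.*

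*(a) If $J\le(4-\epsilon)\Lambda$, then with probability $1-o(1)$, two distinct $S$-sparse channels with taps in $\{0,\pm1\}$ have the same output under $\Phi$.*

*(b) If $J\le(2-\epsilon)\Lambda$, then for every $J\times N$ sign matrix, every decoder recovers only an $o(1)$ fraction of the 0/1 channels with exactly $S$ nonzero taps.*

*Proof:* See Appendix E. Part (b) is the classical coin-weighing bound, included for completeness.

Both constants in Theorem III.2 are therefore sharp. So is the factor $1-\gamma$, as one sees by applying the converses to $\lceil(1-\gamma)J\rceil$ of the rows. The restriction $\gamma<1/2$ is necessary, because two columns of $\Phi$ differ in a $\mathrm{Binomial}(J,1/2)$ number of places.

We have not computed $A$. For $N<S^A$, we determine the required number of samples only up to a constant factor.

## IV. Extensions

The theorems hold unchanged for $\Omega,\mathcal D\subset\mathbb Z^d$ and a probe indexed by $\mathbb Z^d$. Indeed, some homomorphism $\mathbb Z^d\to\mathbb Z$ is injective on each of the finite sets $\Omega$, $\mathcal D$ and $\Omega-\mathcal D$, and it preserves the law of $\Phi$. This covers two-dimensional coded apertures. Using one coordinate as a label, it also covers simultaneous probing by several transmitters with independent probes. Circular convolution is not covered, since the proof uses the order on $\mathbb Z$.

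Integer-valued channels can also be identified under dense noise. Take $\gamma=1/4$ in Theorem III.1. The outputs of distinct integer $S$-sparse channels are then more than $\sqrt J/2$ apart. Minimum-distance decoding is therefore exact for all noise of Euclidean norm at most $\sqrt J/4$. This tolerance is optimal up to a factor of two, since each column has norm $\sqrt J$.

## Appendix A: Proof of Lemma II.1

In (a), $Xb$ is uniform modulo 2, and Hoeffding's inequality gives the claim.

For (b), put $K=4^j$. Fix a residue $z$ modulo $K$ and a set $I$ of at least $(1-\gamma)J$ rows. There are at most $K2^J\le4^J$ choices. Let $Y$ consist of these rows. Each of the $K$ given column sets satisfies $r_j(Y_U)\ge r:=\lceil(1-\gamma-1/j)J\rceil$.

Let $\xi$ be uniform on $(\mathbb Z/K)^I$. Fourier inversion and Hölder's inequality give

$$\mathbb P\{Yb\equiv z\mathbf 1\bmod K\}\le\mathbb E\prod_u\Big|\cos\frac{\pi(\xi^TY)_u}K\Big|\le\prod_U\Big(\mathbb E\prod_{u\in U}\Big|\cos\frac{\pi(\xi^TY)_u}K\Big|^K\Big)^{1/K}.\tag{6}$$

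Fix $U$. By the Smith normal form, the row span of $Y_U$ modulo $K$ contains $2^jq_1,\dots,2^jq_r$, where the $q_l$ are rows of a unimodular matrix. These rows have an odd $r\times r$ minor. On the columns of that minor, $\xi^TY$ is therefore uniform on a subgroup containing $(2^j\mathbb Z/K\mathbb Z)^r$.

Condition on its coset of this smaller subgroup. The $r$ numbers $(\xi^TY)_u/K$ become independent, each uniform on $2^j$ equally spaced points of $\mathbb R/\mathbb Z$. For $|\theta|\le1/2$ we have $|\cos\pi\theta|^K\le e^{-\pi^2K\theta^2/2}$. The latter function is unimodal, has maximum 1, and has integral at most $K^{-1/2}$. Each of the $r$ averages is thus at most $2^{-j}+K^{-1/2}=2^{1-j}$.

Hence (6) is at most $2^{-(j-1)r}\le2^{2J-j(1-\gamma)J}$. Summing over $z$ and $I$ proves (2). ∎

## Appendix B: Proof of Lemma III.1

We encode each $x\in\mathcal C_j$ by a short message. Put

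$$K=4^j,\qquad\tau=\frac J{4jK},\qquad m=64jK.$$

**Step 1: A partition of the columns.** We claim that $\mathcal U$ has a partition into $K$ classes with the following property.

> (P) For every class $U$ and every $R\subset\Omega$ with $|R|\ge J/j$, at most $2mJ$ delays $n\in\mathcal D$ satisfy $|(n-R)\cap U|<\tau$.

Assign the elements of $\mathcal U$ to classes independently and uniformly. Suppose that (P) fails for $U$ and $R$. Choose offending delays $n_1,\dots,n_m$ successively, so that at least half of each $n_l-R$ lies outside the union $Q$ of the earlier sets. This is possible because $\sum_n|(n-R)\cap Q|\le|R||Q|$, so at most $2|Q|\le2mJ$ delays are excluded at each step.

The final union $Q$ satisfies $|Q|\ge m|R|/2\ge2m\tau K$ and $|Q\cap U|<m\tau$. For a fixed set $Q$ of this size, Chernoff's inequality bounds the probability of the second inequality by $e^{-m\tau/4}=e^{-4J}$. The class, the set $R$ and the delays can be chosen in at most $K2^JN^m$ ways. This is less than $e^{4J}$, because $K\le J$ and $m\log N\le2J$. So a partition satisfying (P) exists, and we fix one.

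If $x\in\mathcal C_j$, then for some class $U$ the matrix $Y=X(x)_U$ has $r_j(Y)<(1-1/j)J$. The message begins by naming this class. Write $r_\ell=r_\ell(Y)$.

**Step 2: Isolating one binary digit.** The decoder works in stages $\ell=0,\dots,j-1$. At stage $\ell$ it knows $x'=x\bmod2^\ell$ and seeks the 0/1 vector $z$ with $x\equiv x'+2^\ell z\pmod{2^{\ell+1}}$. It can compute

$$W=\{w\in\mathbb Z^\Omega:w^TY\equiv0\bmod2^\ell\},\qquad V=\{v\in\mathbb Z^U:Yv\equiv0\bmod2^\ell\}.$$

In coordinates where $Y$ is in Smith form, these conditions force the first $r_\ell$ coordinates to be even and leave the others unrestricted. The reductions $\overline W,\overline V$ modulo 2 thus have codimension $r_\ell$. The same coordinates show that

$$(w,v)\mapsto2^{-\ell}w^TYv\bmod2$$

descends to a bilinear form on $\overline W\times\overline V$ of rank $\Delta_\ell=r_{\ell+1}-r_\ell$.

Choose an echelon basis of $\overline W$ and lift it to vectors $w^i\in W$, $i\in\Omega'$, where the last odd entry of $w^i$ is at index $i$. Choose $v^u\in V$, $u\in U'$, in the same way. These choices follow a fixed rule and depend only on $x'$ and $U$. We have $|\Omega\setminus\Omega'|=|U\setminus U'|=r_\ell$.

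The matrix of the form, over $\mathbb F_2$, is

$$B_{iu}=2^{-\ell}(w^i)^TX(x')_Uv^u+(w^i)^TX(z)_Uv^u.$$

Consequently,

$$B_{iu}=z_{i+u}+\text{a known affine function of }(z_n)_{n<i+u}.\tag{7}$$

**Step 3: Voting.** Order the rows and columns of $B$ increasingly. For a cell $(i,u)$, write the submatrix with rows up to $i$ and columns up to $u$ as

$$\begin{bmatrix}H&\alpha\\ \beta&B_{iu}\end{bmatrix}.$$

The cell *votes* if $\alpha$ is in the column span of $H$ and $\beta$ is in its row span. Its vote for $B_{iu}$ is then $\beta\mu$, where $H\mu=\alpha$. This value does not depend on the choice of $\mu$.

Call a row or column of $B$ *leading* if it is not in the span of the earlier ones. There are $\Delta_\ell$ of each. We use two facts.

1. A cell in a nonleading row and a nonleading column votes, and votes correctly. This follows by restricting the two dependencies to the submatrix.
2. At most $\Delta_\ell$ cells vote incorrectly. An incorrect vote implies that $(\beta,B_{iu})$ is outside the row span of $(H,\alpha)$. Row $i$ is then leading, and no later cell in that row votes.

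The decoder recovers $z_n$, $n\in\mathcal D$, in increasing order of $n$. By (7), on reaching $n$ it knows which cells with $i+u=n$ vote, and it can convert each vote into a vote for $z_n$. Call $(\ell,n)$ *free* if fewer than $\tau/2$ of these cells vote. At every other pair the decoder follows the majority, breaking ties by a fixed rule, unless the message tells it otherwise.

A wrong majority decision requires at least $\tau/4$ incorrect votes. Since $\sum_\ell\Delta_\ell\le J$, there are at most $4J/\tau=16jK$ wrong decisions over all stages.

Next we count the free pairs at stage $\ell$. The set $R$ of nonleading rows has size $J-r_{\ell+1}\ge J/j$. Call a column in $U$ *spoiled* if it is leading or lies outside $U'$. There are $r_{\ell+1}\le J$ spoiled columns, and they contain at most $J^2$ cells of $R\times U$.

Apart from the $2mJ$ exceptions in (P), each delay $n$ has at least $\tau$ cells $(i,u)\in R\times U$ with $i+u=n$. If $(\ell,n)$ is free, fact 1 forces more than $\tau/2$ of these cells into spoiled columns. So each stage has at most $2mJ+2J^2/\tau=136jKJ$ free pairs. In total there are at most $F=136j^2KJ$.

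**Step 4: The message.** Besides the class $U$, the message contains three items.

- It lists the pairs at which the majority decision is wrong. There are at most $(jN+1)^{16jK}$ possible lists.
- Number the free pairs in the order in which the decoder meets them. The message lists the numbers of those at which $x'_n=0$ and $z_n=1$. Each nonzero entry of $x$ contributes at most once, so there are at most $(eF/s)^s$ possible lists.
- It gives the bits $z_n$ at the free pairs with $x'_n\ne0$, in order, padded to length $js$.

These data determine $x$. Therefore

$$|\mathcal C_j|\le K\,(jN+1)^{16jK}\,(eF/s)^s\,2^{js}.$$

Finally, $16jK\log(jN+1)\le16j^2K\log N\le16J/j$, and $\log(eF/s)=\log(eJ/s)+O(j)$. This gives (4). ∎

## Appendix C: Proofs of Lemma III.2 and Theorem III.1

*Proof of Lemma III.2:* Put $s=2S$ and

$$h=\Big\lfloor\tfrac12\log_2S-2\log_2\log_2S\Big\rfloor.$$

Then $h^34^h\log N\le J$, so Lemma III.1 applies for $32\le j\le h$. Fix an integer $j_0\ge\max\{32,4C_1/c_\gamma\}$, and take $S_0$ large enough that $h\ge j_0$. If $L$ is large enough in terms of $\gamma$, then (4) gives

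$$\log|\mathcal C_j|\le\max\Big\{1,\frac j{2j_0}\Big\}\frac{c_\gamma J}2\qquad(j_0\le j\le h).\tag{8}$$

Suppose that a vector $x$ as in the lemma exists. It lies in the kernel of an integer submatrix of $\Phi$, so we may take it to have integer entries with greatest common divisor 1. By (3), all the events $\mathcal E_k(X(x))$ occur. Let $j$ be the least integer in $[j_0,h]$ with $x\bmod2^j\in\mathcal C_j$, if there is one.

*Case 1: $j<2j_0$.* Apply Lemma II.1(a) to each member of $\mathcal C_j$ that has an odd entry. By (8), the total probability is at most $2j_0e^{-c_\gamma J/2}$.

*Case 2: $j\ge2j_0$.* Put $j'=\lfloor j/2\rfloor$. By minimality, $X(x)$ is $j'$-rich. Both this property and the event $\mathcal E_{2j'}(X(x))$ depend only on $x\bmod2^j$. For each such residue, (2) gives probability at most $2^{4J-j'J/2}\le2^{-jJ/8}$, since $j\ge64$. By (8), there are at most $e^{jJ/256}$ residues. The total is at most $\sum_{j\ge64}e^{-jJ/16}\le e^{-J}$.

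*Case 3: no such $j$ exists.* Then $X(x)$ is $h$-rich. There are at most $|\mathcal T|4^{2Sh}\le|\mathcal T|S^{2S}$ possible residues $x\bmod4^h$. Since $2^h\ge\sqrt S/(2\log_2^2S)$, inequality (2) bounds the probability for each by $(C_2\log^2S)^JS^{-(1-\gamma)J/2}$.

For large $S_0$, the first two cases sum to at most $e^{-c_\gamma J/4}$. This proves (5). ∎

*Proof of Theorem III.1:* For $S$ larger than a constant depending on $\gamma$, apply (5) to all supports of size $2S$. If $C\ge\max\{40,L\}$, then $|\mathcal T|S^{2S}\le N^{4S}\le S^{J/10}$. The second term of (5) is then at most $e^{-J}$.

For the remaining bounded values of $S$, reduce to integer vectors with an odd entry as above, and apply Lemma II.1(a) to all nonzero $2S$-sparse vectors modulo 2. The failure probability is at most $2(N+1)^{2S}e^{-c_\gamma J}$, which is at most $e^{-c_\gamma J/2}$ for large $C$.

For the converse, injectivity forces $J\ge2S$. Each sample of a 0/1 channel with $S$ nonzero taps takes at most $S+1$ values, so it also forces $(S+1)^J\ge(N/S)^S$. Hence $J\ge\Lambda/2$, and $S\log N/\log S=S+\Lambda\le5J/2$. ∎

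## Appendix D: Proof of Theorem III.2

For $v\in\mathbb R^f$, let $\rho(v)=\sup_z\mathbb P\{\sum_n\sigma_nv_n=z\}$, where the $\sigma_n$ are independent uniform signs. We use two published results.

- **Erdős [16].** If $v$ has no zero entries, then $\rho(v)\le f^{-1/2}$.
- **Nguyen and Vu [17].** For $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds for large $f$. If $\rho(v)\ge f^{-2}$, then all but at most $\epsilon f$ entries of $v$ lie in a proper progression $\{\sum_{l\le r}m_lg_l:m_l\in\mathbb Z,\ |m_l|\le M_l\}$ of rank $r\le C_\epsilon$ and size at most $C_\epsilon\rho(v)^{-1}f^{-r/2}$. Here *proper* means that the displayed sums are distinct.

We treat both parts together. In (a), put $a=0$ and $k=2S$. In (b), put $k=S$. We must exclude $k$-sparse vectors $a'\ne a$ with $\|\Phi(a-a')\|_0\le\gamma J$. After decreasing $\epsilon$, we may assume that $\epsilon\le1/2$ and

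$$J':=(1-\gamma)J\ge(2+\epsilon)\frac{k\log(N/S)}{\log S}.\tag{9}$$

Take $A=\max\{40,L+1\}$. Then $J'\ge10k$, and Lemma III.2 applies. By Theorem III.1, we may also assume $J\le CS\log N$. Thus $D:=2SJ^2\le N^{1/10}$ for large $S$. Implied constants in this appendix may depend on $\epsilon$ and $\gamma$.

**Counting supports.** Say that two delays *touch* if their difference lies in $\Omega-\Omega$. Columns whose delays do not touch use disjoint sets of probe symbols. At most $D$ delays touch a given set of size at most $2S$.

Let $T_0$ and $T$ be the supports of $a$ and $a'$. Call $n\in T$ *isolated* if it touches neither $T_0$ nor $T\setminus\{n\}$. Suppose that $T$ has $f$ isolated elements and $g$ others. The others can be listed so that all but at most $g/2$ of them touch $T_0$ or an earlier element. The number of such sets $T$ is therefore at most

$$\binom Nf2^g(ND)^{g/2}\le\binom NfN^{0.6g}.\tag{10}$$

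**Supports with $f\le k/2$.** Let $\mathcal T$ consist of the corresponding sets $T_0\cup T$. By (10),

$$|\mathcal T|S^{2S}\le(k+1)^2N^{0.8k}S^{2S}\le(N/S)^k.$$

By (5) and (9), these supports contribute at most $e^{-c_\gamma J/4}+e^{-J}$ for large $S$.

**Supports with $f>k/2$.** Fix $T$, and let $F$ be its set of isolated elements. Condition on the columns indexed by $T_0\cup(T\setminus F)$. The entries of $\Phi_F$ remain independent signs.

For any subspace $V\subset\mathbb R^T$ of dimension at most $d$ and any $\rho\le1$, we claim that

$$\mathbb P\{\exists a'\in V:\ \rho(a'_F)\le\rho,\ \|\Phi(a-a')\|_0\le\gamma J\}\le4^J\rho^{J'-d}.\tag{11}$$

To see this, fix a set of at least $J'$ rows on which the outputs are to agree. Expose those rows one at a time, and track the affine space of solutions in $V$. Call a step *idle* if the current space contains a vector with $\rho(a'_F)\le\rho$ and the new equation leaves the space unchanged. Testing the new equation on one such vector shows that a step is idle with conditional probability at most $\rho$. On the event in question, all but at most $d$ steps are idle. A union bound over the set of rows and the set of idle steps proves (11).

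Vectors with $\rho(a'_F)\le1/f$ contribute at most $4^Jf^{-(J'-k)}\le4^Jf^{-J'/2}$, by (11) with $V=\mathbb R^T$.

By Erdős's bound, each remaining vector with support $T$ has $\rho(a'_F)\in(\rho/2,\rho]$ for some $\rho=2^{-l}f^{-1/2}\ge1/f$ with $l\ge0$. The progression given by Nguyen and Vu has rank at least one, and hence size $O(2^l)$. Specify the exceptional coordinates, the rank, the bounds of the progression, and the integer coefficients of every other coordinate. There are at most $(O(2^l))^{2f}$ choices. Each confines $a'_F$ to a subspace of dimension at most $\epsilon f+C_\epsilon\le2\epsilon f$.

Apply (11) with $d=g+2\epsilon f\le k$. Since $J'-d\ge2f+1$, the sum over $l$ converges geometrically. Using $f\ge S/2$, we find that the total probability for $T$ is at most

$$e^{O(J)}S^{-(J'-g)/2+\epsilon k}.$$

Now sum over $T$ using (10). We have $\binom Nf\le(2eN/S)^f$ and $N^{0.6}S^{1/2}\le N/S$. The sum is therefore at most

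$$e^{O(J)}(N/S)^kS^{-J'/2+\epsilon k}\le e^{O(J)}S^{-\epsilon J'/6+\epsilon J'/10},$$

where we used (9) and $k\le J'/10$. For large $S$, this is at most $e^{-J}$. ∎

## Appendix E: Proof of Theorem III.3

*(a)* Adding sampling times only makes a collision harder, so assume $J=\lfloor(4-\epsilon)\Lambda\rfloor$. Put $s=2S$ and $D=sJ^2$. For large $S$,

$$J\ge12s,\qquad\frac{S\log N}{\log S}\le J\le\frac{2s\log N}{\log S},\qquad sD\le N^{1/5}.$$

Let $\rho_m=\prod_{l=1}^{\lceil m/2\rceil}\frac{2l-1}{2l}$ be the largest atom of a sum of $m$ signs. Then $\rho_m\le m^{-1/2}$, and a sum of $s$ signs vanishes with probability $\rho_s\ge(4S)^{-1/2}$.

Let $\mathcal T$ be the family of $s$-subsets of $\mathcal D$ in which no two delays touch. It contains all but a fraction $sD/N$ of the $s$-subsets. Let $Z$ count the sets $T\in\mathcal T$ with $\Phi\mathbf 1_T=0$. Any such $T$ gives the required collision, by splitting it in half. For large $S$,

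$$\mathbb EZ=(1-o(1))\binom Ns\rho_s^J\ge S^{\epsilon J/10}.\tag{12}$$

By the second moment method, it suffices to prove, uniformly in $T\in\mathcal T$, that

$$\sum_{T'\in\mathcal T}\mathbb P\{\Phi\mathbf 1_{T'}=0\mid\Phi\mathbf 1_T=0\}\le(1+o(1))\,\mathbb EZ.\tag{13}$$

Let $t$ be the number of elements of $T'$ that touch $T$.

**Sets with $t\le s-s^{0.9}$.** The other $s-t$ columns of $T'$ are independent of all remaining columns involved, so the conditional probability is at most $\rho_{s-t}^J$. The number of such $T'$ is at most $\binom Ns(sD/N)^t\le\binom NsN^{-0.8t}$.

For $t\le s/2$, the product formula gives $\rho_{s-t}/\rho_s\le e^{t/s}$. For $s/2<t\le s-s^{0.9}$, this ratio is at most $S^{0.06}$. In both cases, $(\rho_{s-t}/\rho_s)^J\le N^{t/4}$ for large $S$. These sets therefore contribute at most

$$\binom Ns\rho_s^J\sum_{t\ge0}N^{-0.55t}=(1+o(1))\,\mathbb EZ.$$

**Sets with $t>s-s^{0.9}$.** Define

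$$w=s-\max_{d\in\Omega-\Omega}|T'\cap(T+d)|.$$

To specify $T'$, give a maximizing shift, the intersection with that shift of $T$, the other touching elements, and the elements that do not touch $T$. The number of sets with a given $w$ is at most

$$J^22^s(D+1)^w(N+1)^{s^{0.9}}\le e^{O(J)}S^{3w}.\tag{14}$$

Consider the $2J$ sums that form $\Phi\mathbf 1_T$ and $\Phi\mathbf 1_{T'}$. Each contains $s$ symbols, and sums on the same side share none. Form a bipartite multigraph whose vertices are the sums and whose edges are the shared symbols. By König's edge-coloring theorem, its edges have a proper coloring with $s$ colors. Extend the coloring to the unshared symbols, so that each sum contains exactly one symbol of each color.

Restrict the incidence matrix between sums and symbols to two colors. The components of the graph are now cycles, or paths whose ends carry unshared symbols. The restricted matrix thus has rank at least $2J$ minus the number of cycles. If there are $q$ cycles of length two, there are at most $(J+q)/2$ cycles in all.

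Two sums share at most $s-w$ symbols. For a uniformly random pair of colors, it follows that $\mathbb Eq\le J(1-w/s)$. The expected rank is therefore at least $J+wJ/(2s)$. Hence the colors can be split into $S$ pairs whose average rank is at least this large.

Apply Fourier inversion on $(\mathbb R/\mathbb Z)^{2J}$, and then Hölder's inequality over these $S$ groups of symbols, as in (6). Any $r$ linearly independent integer columns map a uniform point of the torus to a uniform point of $(\mathbb R/\mathbb Z)^r$. Also, $\int_0^1|\cos2\pi\theta|^Sd\theta\le S^{-1/2}$. Consequently,

$$\mathbb P\{\Phi\mathbf 1_T=\Phi\mathbf 1_{T'}=0\}\le S^{-J/2-wJ/(4s)}.$$

Dividing by $\rho_s^J$ and using $J\ge12s$, we see that the conditional probability is at most $2^JS^{-3w}$. By (14), these sets contribute $e^{O(J)}$ in total, which is $o(\mathbb EZ)$ by (12). This proves (13).

*(b)* Let $a$ be the indicator of a uniformly random $S$-set, and let $y$ be its output. Each $y_i$ is an integer with variance at most $S$. With probability at least $1-1/\log S$, the vector $y$ therefore lies within distance $\sqrt{JS\log S}$ of its mean. By a volume bound, this ball contains at most

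$$(O(S\log S))^{J/2}\le(N/S)^{(1-\epsilon/4)S}$$

integer points for large $S$. A decoder is correct on at most one channel for each output, and there are at least $(N/S)^S$ channels. Its success probability is thus at most $1/\log S+(N/S)^{-\epsilon S/4}=o(1)$. ∎
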